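# Lower Bounds for the Stochastic Threshold Discounted-Sum Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi showed that the probability that the discounted sum of a finite Markov chain *equals* a rational target can be computed, as a fraction, in pseudo-polynomial time. They asked about the probability that the sum *exceeds* a threshold. We show that their theorem does not extend to thresholds for any rational discount factor $\lambda=p/q$ whose reciprocal is not an integer. This holds even when $\lambda$ is fixed, the rewards are integers of absolute value at most $q^2$, and the threshold is $0$.

In this setting the probability of equality is computable in polynomial time. We prove that computing the threshold probability is #P-hard, already for acyclic chains. Under the Exponential Time Hypothesis, approximating it within $\varepsilon$ has no algorithm that is polynomial in the chain and subpolynomial in $1/\varepsilon$.

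Two further results are unconditional. The threshold probability can be a rational number with exponentially many digits, and on a fixed graph it can be a transcendental function of the transition probabilities. Whether it is always rational remains open.

## 1 Introduction

**Targets and thresholds.** For a rational discount factor $\lambda\in(0,1)$, the discounted sum of a bounded integer sequence is $\mathrm{DS}_\lambda(d_0d_1\cdots)=\sum_i d_i\lambda^i$. No algorithm is known for deciding whether some sequence over a given alphabet has a given discounted sum [6]. Bertrand et al. [5] solved the stochastic version of this question. They replaced the language $\{w\mid \mathrm{DS}_\lambda(w)=t\}$ by an $\omega$-regular language that has the same probability in every finite Markov chain. The probability of hitting $t$ is therefore rational and computable in pseudo-polynomial time.

**The stochastic threshold discounted-sum problem.** This paper concerns the corresponding problem for an inequality.

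**Problem 1 (Stochastic Threshold Discounted-Sum).**
**Given:** a rational $\lambda\in(0,1)$, a rational $t$, and a finite Markov chain with rational probabilities and integer labels.
**Compute:** the probability that the discounted sum of a random path is greater than $t$.

Bertrand et al. gave an approximation algorithm for Problem 1. They left open the complexity of approximation, whether the answer is always rational, and whether it can be computed exactly [5, Section 5]. When $1/\lambda$ is an integer, the threshold language is $\omega$-regular and there is an exact pseudo-polynomial algorithm [3, 4].

We prove lower bounds for every other rational discount factor. Fix $\lambda=p/q$ in lowest terms with $p\ge2$, the alphabet $\{-q^2,\dots,q^2\}$, and $t=0$. Pseudo-polynomial time then means polynomial time. Our main result (Theorem 1) is that Problem 1 is #P-hard in this setting, even on acyclic chains.

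The usual reductions from knapsack problems undo the discounting by multiplying the $i$-th reward by $\lambda^{-i}$. A fixed alphabet does not allow this, and late choices have an exponentially small effect on the sum. We instead begin with $n$ random digits whose discounted sum is exactly uniform on the lattice $q^{-n}\mathbb Z$ near $0$. If the rest of the path contributes $\tau$, the threshold probability reveals the expected fractional part of $q^n\tau$. Modulo $1$, early and late choices act on the same scale. The main technical step is to find an $n$ for which polynomially many of these choices can be given prescribed values.

**Approximation.** The hardness persists for approximation when the precision $\varepsilon$ is written in binary. Under the Exponential Time Hypothesis (ETH), we also exclude running time $|C|^{O(1)}\varepsilon^{-\delta}$ on chains $C$, for some $\delta>0$ (Theorem 7).

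**Exact threshold probabilities.** In the same setting, the lattice construction gives two unconditional results. Theorem 8 constructs chains with $O(J)$ states whose threshold probability is a fraction with $\Omega(2^J)$ bits. So no pseudo-polynomial algorithm can output these probabilities as fractions, even on instances where they are rational. Theorem 9 constructs a one-parameter chain whose threshold probability is a transcendental function of the parameter. So no $\omega$-regular language can replace the threshold language in the manner of [5].

**More related work.** Haase and Kiefer [10] proved counting lower bounds for threshold probabilities of undiscounted costs. Knapsack and subset-sum reductions for discounted models appear in [13, 7, 4]. These reductions use rewards written in binary, so they do not exclude pseudo-polynomial algorithms.

The residue property of the digits $0,\dots,q-1$ behind Lemma 2 is standard in the study of rational bases and rational self-affine tiles [1, 14]. Lemma 6 is a discrete relative of the theorems of Eggleston [9] and Larman [12], according to which the residual sets of certain packings by triangles or discs have dimension greater than $1$. Stewart's bound on the nonzero digits of powers [15] is of a related kind, but it is sublogarithmic and our reduction needs a polynomial bound. The pigeonhole step in Theorem 8 is the one from Siegel's lemma.

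## 2 Preliminaries

**Parameters.** Throughout, $\lambda=p/q$ is fixed, with $2\le p<q$ and $\gcd(p,q)=1$. Implied constants may depend on $\lambda$. We put
$$\Sigma_q:=\{-q^2,\dots,q^2\},\qquad M:=|\Sigma_q|=2q^2+1 .$$
For a real $u$, we write $\{u\}$ for its fractional part and $\|u\|$ for its distance to the nearest integer. Note that $\sum_{i\ge1}\lambda^i=p/(q-p)\le q-1$.

**Markov chains.** We use the model of [5]. A Markov chain $C$ has finitely many states, an initial state, rational transition probabilities, and a label on each transition. Its encoding size is $|C|$. Positions along a path are numbered from $0$. The discounted sum of the labels is a random variable $\mathrm{DS}_\lambda$, and the *threshold probability* is
$$\mathrm{thr}(C):=\mathbb P_C(\mathrm{DS}_\lambda>0).$$
A chain is *acyclic* if its only cycle is a self-loop labelled $0$ on an absorbing state.

We describe chains as finite-state procedures that output one label per step. Storing the last label in the state removes parallel transitions and multiplies the number of states by at most $M$. A family of chains has *fixed probabilities* if all its transition probabilities lie in one finite set that depends only on $q$.

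**Counting.** An instance of #Knapsack consists of natural numbers $w_1,\dots,w_m,T$ in binary. The task is to compute
$$\#(w,T):=\bigl|\{e\in\{0,1\}^m\mid w\cdot e>T\}\bigr| .$$
This problem is #P-hard under polynomial-time Turing reductions (see [8]), and we use #P-hardness in this sense.

## 3 Hardness of the stochastic threshold problem

**Theorem 1.** *Fix $\lambda=p/q\in(0,1)$ in lowest terms with $p\ge2$. Computing $\mathrm{thr}(C)$ is #P-hard for acyclic Markov chains $C$ over $\Sigma_q$ with fixed probabilities. So is approximating it within an additive error $\varepsilon$ given in binary.*

The proof has two ingredients. The first is the *lattice phase of length $n$*. It draws a fair sign $\sigma$, a uniform $d_0\in\Sigma_q$, and uniform $d_1,\dots,d_n\in\{0,\dots,q-1\}$, all independently. It outputs $d_0,\sigma d_1,\dots,\sigma d_n$ at positions $0,\dots,n$. We write $\Lambda_n$ for the discounted sum of this output.

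**Lemma 2.** *Let $n\ge0$.*

1. *For every integer $k$ with $|k|\le q^n$, one can compute in time polynomial in $n$ a word over $\Sigma_q$ of length $n+1$ with discounted sum $k/q^n$.*
2. *$\mathbb P(\Lambda_n=u)=1/(Mq^n)$ for every $u\in q^{-n}\mathbb Z$ with $|u|\le q$.*
3. *For every real $\tau\in[0,q]$,*
$$\mathbb P(\Lambda_n+\tau>0)=\frac12+\frac{\lceil q^n\tau\rceil-\frac12}{Mq^n}.$$

Suppose that a word of length $B+1$ with discounted sum $k/q^B$ is output starting at position $n+a$. We call it a *block*. Its contribution to the discounted sum, multiplied by $q^n$, is $k\,p^{n+a}/q^{a+B}$. The second ingredient says that many disjoint blocks can be given prescribed values modulo $1$.

**Lemma 3.** *Given rationals $\xi_0,\dots,\xi_m$ and an integer $D\ge1$ in binary, one can compute in polynomial time positive integers $n,B,a_0,\dots,a_m$ and integers $k_0,\dots,k_m\in[0,q^B]$ with the following properties.*

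1. *The numbers $n,B,a_i$ are bounded by a polynomial in $m+\log D$, and $a_{i+1}>a_i+B$ for $i<m$.*
2. *For every $i$, $\ \bigl\|k_i\,p^{n+a_i}/q^{a_i+B}-\xi_i\bigr\|\le 1/D$.*

We first derive the theorem from these lemmas.

*Proof of Theorem 1.* Let $(w,T)$ be an instance of #Knapsack and put $W:=T+2+\sum_i w_i$. Apply Lemma 3 with
$$\xi_0=-\frac{T+\frac12}{W},\qquad \xi_i=\frac{w_i}{W}\quad(1\le i\le m),\qquad D=4(m+1)W .$$

The chain $C$ first runs the lattice phase of length $n$. Let $e_0=1$, and let $e_1,\dots,e_m$ be independent fair bits, where $e_i$ is drawn on reaching position $n+a_i$. If $e_i=1$, the chain outputs at positions $n+a_i,\dots,n+a_i+B$ a word with discounted sum $k_i/q^B$, obtained from Lemma 2(1). All other labels are $0$.

The blocks are disjoint, so each bit is remembered only during its own block. Hence $C$ is an acyclic chain with fixed probabilities, and it can be constructed in polynomial time. Its discounted sum is $\Lambda_n+\tau(e)$, where
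$$\tau(e):=\sum_{i=0}^m e_i\,\lambda^{n+a_i}\frac{k_i}{q^B}\in[0,q-1].$$

Let $z_i$ be the rational within $1/D$ of $\xi_i$ that is congruent to $k_ip^{n+a_i}/q^{a_i+B}$ modulo $1$. Put $z(e):=\sum_{i=0}^m e_iz_i$. Then
$$q^n\tau(e)-z(e)\in\mathbb Z,\qquad \Bigl|z(e)-\frac{w\cdot e-T-\frac12}{W}\Bigr|\le\frac1{4W}. \tag{1}$$
It follows that $|z(e)|<1-1/W$, and that $z(e)>0$ exactly when $w\cdot e>T$. So $\lceil z(e)\rceil$ is the indicator of $w\cdot e>T$. Moreover,
$$\lceil q^n\tau(e)\rceil=q^n\tau(e)-z(e)+\lceil z(e)\rceil .$$
Averaging Lemma 2(3) over $e$ gives
$$Mq^n\Bigl(\mathrm{thr}(C)-\frac12\Bigr)=\mathbb E\bigl[q^n\tau(e)-z(e)\bigr]-\frac12+\frac{\#(w,T)}{2^m}.$$

The expression inside the expectation is an explicit affine function of $e_1,\dots,e_m$, so its mean is computable in polynomial time. Thus $\mathrm{thr}(C)$ determines $\#(w,T)$. After rounding, so does any approximation with error at most $1/(2^{m+2}Mq^n)$, and this error bound has polynomially many bits. ∎

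The same chain shows that the exact target in [5] cannot be replaced by a short interval, unless P = NP.

**Corollary 4.** *Given an acyclic chain $C$ over $\Sigma_q$ and a rational $\varepsilon>0$ in binary, it is NP-complete to decide whether $\mathbb P_C(-\varepsilon<\mathrm{DS}_\lambda<0)>0$.*

*Proof.* A path to the absorbing state is a certificate. For hardness, take the chain above and $\varepsilon=1/(Wq^n)$. We have $q^n\mathrm{DS}_\lambda\equiv z(e)\pmod 1$ and $|z(e)|<1-1/W$. So the event occurs exactly when $-1/W<z(e)<0$ and $\Lambda_n=q^{-n}z(e)-\tau(e)$. By (1), the first condition says that $w\cdot e=T$. By Lemma 2(2), the second has positive probability for every $e$. This is a reduction from Subset Sum. ∎

Sections 3.1 and 3.2 prove the two lemmas. Section 3.3 considers the dependence on the precision.

### 3.1 The lattice phase

*Proof of Lemma 2.* For $d\in\{0,\dots,q-1\}^n$ let $X(d):=\sum_{i=1}^n d_i\lambda^i$. This number lies in $q^{-n}\mathbb Z\cap[0,(q-1)^2]$.

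Every $u\in q^{-n}\mathbb Z$ is congruent modulo $1$ to $X(d)$ for exactly one $d$. This is trivial for $n=0$. For $n\ge1$, the congruence requires $u-d_n\lambda^n\in q^{-(n-1)}\mathbb Z$, that is, $d_np^n\equiv q^nu\pmod q$. This determines $d_n$, and we continue by induction with $u-d_n\lambda^n$. The induction computes $d$ in polynomial time.

For (1), take $u=k/q^n$ and prepend the integer $d_0=u-X(d)$. Its absolute value is at most $1+(q-1)^2$.

For (2), fix $\sigma$. Exactly one $d$ makes $u-\sigma X(d)$ an integer. This integer has absolute value at most $q+(q-1)^2\le q^2$, so it belongs to $\Sigma_q$. Thus exactly one of the $Mq^n$ equally likely pairs $(d_0,d)$ gives $\Lambda_n=u$.

For (3), the law of $\Lambda_n$ is symmetric about $0$, so $\mathbb P(\Lambda_n>0)=\frac12-\frac1{2Mq^n}$. The interval $(-\tau,0]$ contains $\lceil q^n\tau\rceil$ points of $q^{-n}\mathbb Z$, each of probability $1/(Mq^n)$. ∎

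### 3.2 Finding many blocks

The multiples of $p^x/q^y$ spread out modulo $1$ unless this number is very close to a fraction with a small denominator. We show that the exceptional pairs $(x,y)$ form separated triangles of a common shape, and that such triangles must leave many pairs uncovered.

**Cells and runs.** Fix $D\ge1$, and let $B$ be the least integer with $q^B\ge2qD^6$. Put $\theta:=\log p/\log q$. We have $0<\theta<1$ because $2\le p<q$.

The reduced denominator of a rational number is a product of three factors. Its *$p$-part* consists of primes dividing $p$, its *$q$-part* consists of primes dividing $q$, and the third factor is coprime to $pq$. Call the rational *simple* if each factor is at most $D$. A simple rational has denominator at most $D^3$.

A *cell* is a pair $(x,y)$ of integers with $x\ge0$. It lies in *column* $x$, at height $y$. Put $\beta(x,y):=p^x/q^y$. The cell is *bad* if some simple rational $u$ satisfies $|\beta(x,y)-u|\le q^{-B}$, and *good* otherwise.

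Distinct simple rationals differ by at least $D^{-6}>2q^{-B}$, so a bad cell determines $u$. We call $\rho=u/\beta(x,y)$ its *type*. A *run* is a nonempty set consisting of all cells of one type in one column.

**Lemma 5.**

1. *Every type $\rho$ has constants $c_\rho$ and $t_\rho$ with the following property. If $\rho$ occurs in column $x$, then in every column $x'\ge x$ the cells of type $\rho$ are exactly those with $\theta x'+c_\rho\le y\le t_\rho$. The constants are finite, except that $c_1=-\infty$ and $t_0=+\infty$.*
2. *Column $x$ has two infinite runs, $y\le\lfloor\log_qD\rfloor$ and $y\ge\theta x+B$. At least $\theta x$ cells lie between them.*
3. *The cell immediately above a finite run is good.*

*Proof.* A cell has type $\rho$ exactly when $|1-\rho|\,\beta(x,y)\le q^{-B}$ and $\rho\,\beta(x,y)$ is simple. The first condition says that $y\ge\theta x+c_\rho$, where $c_\rho=B+\log_q|1-\rho|$.

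For $\rho=0$ the second condition always holds. For $\rho\ne0$, consider the denominator of $\rho p^x/q^y$. Its $q$-part depends only on $y$. That part is nondecreasing, equals $1$ for sufficiently negative $y$, and is unbounded. So it is at most $D$ exactly when $y\le t_\rho$, for some integer $t_\rho$. The $p$-part depends only on $x$ and is nonincreasing, and the third factor is constant. This proves (1).

The types $1$ and $0$ occur in every column, with $t_1=\lfloor\log_qD\rfloor<B$ and $c_0=B$. All cells with $B\le y<\theta x+B$ lie between their runs. This proves (2).

Suppose that $(x,y)$ and $(x,y+1)$ are both bad, with simple approximations $u$ and $u'$. Then $|u-qu'|\le(1+q)q^{-B}<D^{-6}$. Both $u$ and $qu'$ have denominator at most $D^3$, so $u=qu'$. The two cells therefore have the same type, which proves (3). ∎

Thus runs are intervals. As $x$ increases, the top of a finite run stays fixed and its bottom rises at rate $\theta$.

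The *diagonal* $n$ consists of the cells with $x-y+B=n$. Equivalently, it consists of the cells of the form $(n+a,a+B)$.

**Lemma 6.** *For every integer $G\ge1$, some diagonal $n\ge1$ with $n=O(B^2+G^{44})$ contains at least $G$ good cells.*

*Proof.* For an integer $r\ge4$, call a run *$r$-long* if it has at least $r$ cells. The two infinite runs are $r$-long. In column $x$, let

- $g_x$ be the number of good cells,
- $A_x(r)$ be the number of finite $r$-long runs, and
- $U_x(r)$ be the number of cells that lie in no $r$-long run.

**Claim.** *Let $h=\lfloor r/4\rfloor$ and $\Delta=\lceil h/\theta\rceil$. Then $hA_x(r)\le U_x(r)+U_{x+\Delta}(r)$.*

*Proof of claim.* Let $R$ be a finite $r$-long run of column $x$, with top $t$. Its *zone* is the set of heights $t+1,\dots,t+h$. The zones of different such runs are disjoint, since their tops differ by at least $r$. It suffices to show that the zone of $R$ meets no $r$-long run in at least one of the columns $x$ and $x+\Delta$.

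Suppose that an $r$-long run $R'$ meets the zone in column $x$. Since $R'$ is an interval disjoint from $R$, its bottom lies in the zone. We have $h\le\theta\Delta<h+1$. By Lemma 5(1), passing to column $x+\Delta$ raises the bottoms of $R$ and $R'$ by $h$ or $h+1$. Both runs survive, because $r>h+1$.

In column $x+\Delta$, the top of $R$ is still $t$, and the bottom of $R'$ lies between $t+h+1$ and $t+2h+1$. So the zone is contained in the gap between these two runs. The gap has at most $2h<r$ cells, and hence meets no $r$-long run. ◁

Define
$$S_x(r):=U_x(r)+rA_x(r)=g_x+\sum_{R}\min(|R|,r),$$
where $R$ ranges over the finite runs of column $x$. The second expression shows that $S_x(r+1)\le S_x(r)+A_x(r)$.

Let $N\ge B$ be an integer with $r_0:=\lfloor\theta N\rfloor\ge4$. Put $S(r):=\sum_{x\ge0}2^{-x/N}S_x(r)$, and define $A(r)$ and $U(r)$ in the same way. These series converge, because at most $x+B$ cells lie between the infinite runs of column $x$.

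For $4\le r\le r_0$ we have $\Delta\le N$, so summing the claim gives $hA(r)\le3U(r)$. Since $r\le7h$, we obtain
$$rA(r)\le21\,U(r)=21\bigl(S(r)-rA(r)\bigr).$$
Hence $S(r+1)\le\bigl(1+\frac{21}{22r}\bigr)S(r)$. Multiplying these inequalities gives
$$S(r_0)\le r_0^{21/22}\,S(4). \tag{2}$$

Lemma 5(2) gives $S_x(r_0)\ge\min(r_0,\theta x)$. The columns $N\le x<2N$ therefore show that $S(r_0)\ge Nr_0/4$. Lemma 5(3) gives $S_x(4)\le5g_x$. So (2) yields
$$\sum_{x\ge0}2^{-x/N}g_x\ge\frac{N\,r_0^{1/22}}{20}. \tag{3}$$

We now pass from columns to diagonals. A good cell satisfies $1\le y<\theta x+B$, so its diagonal $n$ satisfies
$$(1-\theta)x<n<x+B. \tag{4}$$
In particular $n\ge1$ and $2^{-x/N}\le2\cdot2^{-n/N}$. Let $G_n$ be the number of good cells on diagonal $n$. Then (3) gives
$$\sum_{n\ge1}2^{-n/N}G_n\ge\frac{N\,r_0^{1/22}}{40}.$$

By (4), $G_n\le1+n/(1-\theta)$. So the terms with $n>N^2$ sum to at most $1$ once $N$ exceeds a constant depending on $\lambda$. Also $\sum_{n\ge1}2^{-n/N}<2N$. Hence some $n\le N^2$ has $G_n\ge r_0^{1/22}/80-1$. This is at least $G$ for a suitable $N=O(B+G^{22})$. ∎

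*Proof of Lemma 3.* Take $B$ as above, so that $B=O(1+\log D)$. For $n,a\ge1$, put $\beta=\beta(n+a,a+B)$. Let $f/b$ be the last continued-fraction convergent of $\beta$ with $b\le q^B$. It is in lowest terms and satisfies $|\beta-f/b|\le1/(bq^B)$.

Call $a$ *usable for $n$* if $b>D$. This can be tested in time polynomial in $n+a+B$. If the cell $(n+a,a+B)$ is good, then $a$ is usable, because otherwise $f/b$ would be a simple rational within $q^{-B}$ of $\beta$.

Let $a$ be usable and let $\xi$ be rational. By inverting $f$ modulo $b$, we find $0\le k<b$ with $\|kf/b-\xi\|\le1/(2b)$. Then
$$\|k\beta-\xi\|\le\frac1{2b}+\frac1{q^B}\le\frac1D. \tag{5}$$

Fix an integer $c\ge\theta/(1-\theta)$. For $n=1,2,\dots$, list the usable $a\le cn$, and stop as soon as there are at least $(m+1)(B+1)$ of them.

To bound the search, apply Lemma 6 with $G=B+(m+1)(B+1)$. On the resulting diagonal, at most $B$ good cells have $a\le0$, because good cells have height $a+B\ge1$. By (4), all good cells have $a=x-n<cn$. So the search stops at an $n$ that is polynomial in $m+\log D$.

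Taking every $(B+1)$-th usable value gives $a_0,\dots,a_m$ with $a_{i+1}>a_i+B$. The integers $k_i$ are supplied by (5). ∎

### 3.3 The dependence on the precision

Theorem 1 excludes a running time polynomial in $|C|$ and $\log(1/\varepsilon)$, unless $\#\mathrm P\subseteq\mathrm{FP}$. Under ETH, a separate reduction gives a stronger bound in terms of $\varepsilon$. Its proof is in Appendix A.

**Theorem 7.** *Assume ETH. There is $\delta>0$ such that the following holds for every fixed $\lambda=p/q\in(0,1)$ in lowest terms with $p\ge2$. No deterministic algorithm approximates $\mathrm{thr}(C)$ within $\varepsilon$, on acyclic chains over $\Sigma_q$, in time $|C|^{O(1)}\varepsilon^{-\delta}$.*

## 4 Exact threshold probabilities

The two examples in this section have the same form. The chain runs a lattice phase of random length $N$. It then outputs a single $1$ at position $N+J$, where $J\ge1$ is fixed or random, and outputs $0$ everywhere else. The variables $N$ and $J$ are independent of each other and of the sign and digits of the lattice phase.

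Apply Lemma 2(3) with $\tau=\lambda^{N+J}$. The number $q^N\tau=p^{N+J}/q^J$ is not an integer, so its ceiling is $q^N\tau+1-\{q^N\tau\}$. Therefore
$$M\Bigl(\mathrm{thr}(C)-\frac12\Bigr)=\mathbb E\bigl[\lambda^{N+J}\bigr]+\frac12\,\mathbb E\bigl[q^{-N}\bigr]-\mathbb E\Bigl[q^{-N}\Bigl\{\frac{p^{N+J}}{q^J}\Bigr\}\Bigr]. \tag{6}$$

### 4.1 Rational probabilities of exponential length

**Theorem 8.** *Fix $\lambda=p/q\in(0,1)$ in lowest terms with $p\ge2$. There are Markov chains $C_J$ over $\Sigma_q$, for $J\ge1$, with $O(J)$ states and fixed probabilities, such that $\mathrm{thr}(C_J)$ is rational and its reduced denominator has $\Omega(2^J)$ bits.*

*Proof.* Keep the delay $J$ fixed and put $L:=qJ+1$. After position $0$, the chain repeatedly tosses a fair coin to decide whether to extend the lattice phase by $L$ digits. Thus $\mathbb P(N=Li)=2^{-i-1}$ for $i\ge0$, and $O(J)$ states suffice. Define
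$$K:=2q^L,\qquad u_i:=p^{Li+J}\bmod q^J,\qquad Y_i:=\sum_{j\ge0}u_{i+j}K^{-j}.$$
Equation (6) becomes
$$M\Bigl(\mathrm{thr}(C_J)-\frac12\Bigr)=\frac{\lambda^J}{2-\lambda^L}+\frac1{2(2-q^{-L})}-\frac{Y_0}{2q^J}.$$

The sequence $(u_i)$ is periodic. Its least period $\pi$ is the multiplicative order of $p^L$ modulo $q^J$. Hence $Y_0$ and $\mathrm{thr}(C_J)$ are rational. All other numbers in the last equation have $O(J)$ bits. It therefore suffices to show that the reduced denominator $V$ of $Y_0$ has bit length $h=\Omega(2^J)$. We may assume that $h\le q^J$.

*A short denominator gives a short recurrence.* Since $2^h>V$, two distinct subsets of $\{1,K,\dots,K^{h-1}\}$ have the same sum modulo $V$. So there are $c_0,\dots,c_{h-1}\in\{-1,0,1\}$, not all zero, such that $V$ divides $\sum_jc_jK^j$. Put
$$Z_i:=\sum_{j<h}c_jY_{i+j},\qquad v_i:=\sum_{j<h}c_ju_{i+j}.$$
Since $Y_i\equiv K^iY_0\pmod1$, every $Z_i$ is an integer. Since $Z_i=v_i+Z_{i+1}/K$, every $Z_{i+1}$ is a multiple of $K$. But $0\le Y_i<2q^J$, so $|Z_{i+1}|<2hq^J\le K$.

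Thus $Z_i=0$ for all $i\ge1$, and so $v_i=0$ for all $i\ge1$. The sequence $(u_i)_{i\ge1}$ therefore has a minimal polynomial over $\mathbb Q$ of degree less than $h$.

*Every recurrence is long.* This minimal polynomial divides $X^\pi-1$. It is therefore a product of distinct cyclotomic polynomials, and $\pi$ is the least common multiple of their indices. Let $\ell$ be a prime factor of $q$, let $\nu$ be the $\ell$-adic valuation, and put $s=\nu(\pi)$. One of the indices is divisible by $\ell^s$. Hence $h>\varphi(\ell^s)\ge2^{s-1}$, where $\varphi$ is Euler's function.

It remains to bound $s$. Put $g:=p^{2(\ell-1)}>1$. Then $g\equiv1\pmod\ell$, and $g\equiv1\pmod4$ if $\ell=2$. The lifting-the-exponent lemma gives $\nu(g^j-1)=\nu(g-1)+\nu(j)$ for all $j\ge1$. Now $\ell^J$ divides $g^{L\pi}-1$, and $\ell$ does not divide $L$. So $s\ge J-\nu(g-1)$, and $h=\Omega(2^J)$. ∎

### 4.2 A transcendental function of the transition probabilities

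Put $\eta:=1/(2q)$, and let $\alpha\in(0,1)$ be a parameter. At each step of the lattice phase, the chain $C^\alpha$ continues that phase with probability $\alpha$. Afterwards it outputs $0$ with probability $\eta$ at each step, until it outputs its single $1$. Thus
$$\mathbb P(N=n)=(1-\alpha)\alpha^n\quad(n\ge0),\qquad \mathbb P(J=j)=(1-\eta)\eta^{j-1}\quad(j\ge1).$$
The labelled graph of $C^\alpha$ does not depend on $\alpha$, and its transition probabilities are affine in $\alpha$. We allow real $\alpha$ here. Write $s_q(k)$ for the sum of the base-$q$ digits of $k$.

**Theorem 9.** *Fix $\lambda=p/q\in(0,1)$ in lowest terms with $p\ge2$.*

1. *The function $\alpha\mapsto\mathrm{thr}(C^\alpha)$ on $(0,1)$ is not algebraic.*
2. *No $\omega$-regular language has probability $\mathrm{thr}(C)$ in every finite Markov chain $C$ over $\Sigma_q$.*
3. *The number $\mathrm{thr}(C^{1/2})$ is rational if and only if $\sum_{m\ge1}s_q(p^m)/(2q)^m$ is rational.*

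*Proof.* Define
$$b_n:=\sum_{j\ge1}\eta^j\Bigl\{\frac{p^{n+j}}{q^j}\Bigr\},\qquad F(z):=\sum_{n\ge0}b_nz^n .$$
The first two expectations in (6) are computed by geometric series. So for some $R\in\mathbb Q(\alpha)$ without poles in $(0,1)$,
$$M\,\mathrm{thr}(C^\alpha)=R(\alpha)-(2q-1)(1-\alpha)\,F(\alpha/q). \tag{7}$$

*Part (1).* Each summand of $b_n$ is periodic in $n$. Hence $(b_n)$ is a uniform limit of periodic sequences.

We first show that $b_T\ne b_0$ for every $T\ge1$. Let $j\ge1$ be least such that $q^j$ does not divide $p^T-1$. The summands of $b_T$ and $b_0$ with index below $j$ agree. The number $(p^T-1)p^j/q^j$ lies in $q^{-1}\mathbb Z\setminus\mathbb Z$, so the summands with index $j$ differ by at least $\eta^j/q$. The later summands differ in total by at most $\eta^{j+1}/(1-\eta)=\eta^j/(2q-1)$, which is smaller.

Suppose that the function in (1) is algebraic. By (7) and the identity theorem, $F$ satisfies a nontrivial polynomial equation on the open unit disc. It is then bounded near each boundary point at which the leading coefficient of this equation is nonzero.

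For a root of unity $\zeta$, the Cesàro mean of $b_n\zeta^n$ exists and equals $\lim_{r\uparrow1}(1-r)F(r\zeta)$. This mean is therefore zero for all but finitely many roots of unity. Let $T\ge1$ be a common multiple of the orders of the exceptions, and put $b'_n:=b_{n+T}-b_n$.

The mean of $b'_n\zeta^n$ is $\zeta^{-T}-1$ times the mean of $b_n\zeta^n$, so it vanishes for every root of unity. Hence the product of $(b'_n)$ with any periodic sequence has mean zero. By uniform approximation, $(b'_n)^2$ has mean zero.

However, $b'_0\ne0$. Uniform approximation by a periodic sequence shows that $|b'_n|\ge|b'_0|/2$ along an arithmetic progression. So $(b'_n)^2$ has positive mean, a contradiction.

*Part (2).* Take the product of $C^\alpha$ with a deterministic Rabin automaton for an $\omega$-regular language. Its accepting bottom components do not depend on $\alpha\in(0,1)$. The probability of the language is therefore obtained from one linear system with coefficients affine in $\alpha$ [2, Chapter 10], and it is a rational function of $\alpha$. If it equalled $\mathrm{thr}(C^\alpha)$ for all rational $\alpha$, then by continuity it would do so on $(0,1)$. This contradicts (1).

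*Part (3).* At $\alpha=1/2$ we have $\alpha/q=\eta$. Collecting the terms with $n+j=m$ gives
$$F(\eta)=\sum_{m\ge1}\eta^m\sum_{j=1}^m\Bigl\{\frac{p^m}{q^j}\Bigr\}=\sum_{m\ge1}\eta^m\,\frac{s_q(p^m)-\lambda^m}{q-1}.$$
The last step uses the identities
$$\sum_{j=1}^m\frac{p^m}{q^j}=\frac{p^m-\lambda^m}{q-1},\qquad \sum_{j=1}^m\Bigl\lfloor \frac{p^m}{q^j}\Bigr\rfloor=\frac{p^m-s_q(p^m)}{q-1}.$$
The second is Legendre's formula, with no terms beyond $j=m$ because $p^m<q^m$. Since $\sum_m(\eta\lambda)^m$ is rational, the claim follows from (7). ∎

## 5 Conclusion

For a fixed discount factor $p/q$ and the alphabet $\Sigma_q$, the probability that the discounted sum equals $0$ is computable in polynomial time [5]. The probability that it exceeds $0$ can be written down as a fraction in polynomial time exactly when $p=1$, by [3, 4] and Theorem 8. For $p\ge2$ the problem is #P-hard even on acyclic chains, where the answer is a short fraction.

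We have not settled whether every threshold probability is rational. Theorem 9 gives explicit candidates for a counterexample. With $\lambda=9/10$, for instance, a positive answer would imply that $\sum_{m\ge1}s_{10}(9^m)/20^m$ is rational. We have also not determined the smallest alphabet for which the lower bounds hold.

## A Proofs

*Proof of Theorem 7.* ETH implies that, for some $\delta_0>0$, Subset Sum with $m$ numbers of $O(m)$ bits cannot be decided in time $O(2^{\delta_0m})$. This follows from the sparsification lemma [11] and the textbook reduction from 3-SAT. We take $\delta=\delta_0/2$. For $T\ge1$, the number of solutions of $w\cdot e=T$ is $\#(w,T-1)-\#(w,T)$. So it suffices to compute $\#(w,T)$ on such instances.

Put $W:=T+2+\sum_iw_i$ and $\kappa:=\lceil\sqrt m\rceil$. Split the items into $\kappa$ groups of at most $\kappa$ items each. Define $R_0:=0$ and, for $1\le i\le\kappa$,
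$$B_i:=(R_{i-1}+1)\lceil\log_2q\rceil+\lceil\log_2(4\kappa W)\rceil,\qquad R_i:=R_{i-1}+B_i+1 .$$
Then $H:=R_\kappa=2^{O(\sqrt m)}$.

Group $i$ receives the block of $B_i+1$ positions starting at $H-R_i$. These blocks partition $\{0,\dots,H-1\}$. By Lemma 2(1), block $i$ can contribute $\lambda^Hu$ for any $u\in[-1,1]$ that is an integer multiple of
$$\lambda^{-R_i}q^{-B_i}=\lambda^{-(R_{i-1}+1)}p^{-B_i}\le q^{R_{i-1}+1}2^{-B_i}\le\frac1{4\kappa W}.$$

At the start of block $i$, the chain draws fair bits $e_j$ for the items of group $i$. It forms the number $\sum_je_jw_j/W$ over that group, and subtracts $(T+\frac12)/W$ if $i=1$. It rounds the result towards $0$ to an available $u$ and outputs the corresponding word. From position $H$ on it outputs zeros.

The chain has one branch for each assignment to each group. It is acyclic and can be constructed in time $2^{O(\sqrt m)}$. On every path,
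$$\Bigl|\lambda^{-H}\mathrm{DS}_\lambda-\frac{w\cdot e-T-\frac12}{W}\Bigr|\le\frac1{4W}.$$
Hence $\mathrm{thr}(C)=\#(w,T)/2^m$, and an approximation with $\varepsilon=2^{-m-2}$ determines $\#(w,T)$. The assumed algorithm would find it in time $2^{\delta m+O(\sqrt m)}=O(2^{\delta_0m})$, contradicting ETH. ∎
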